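# One Change of Leader: The Limits of Adapting to Delays and Data in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial multi-armed bandits with delayed feedback on loss sequences whose leader, the arm with the smallest cumulative loss so far, changes only a few times. Known regret bounds, including the data-adaptive ones, are sums of a term for bandit feedback and a term for delay. We show that this form breaks down on such sequences. Suppose there are $K$ arms and $T$ rounds, the delay is $d\ge K$, and the leader changes at most once. Following the leader has regret $O(d)$ under full information, and the bandit regret without delay is $O(\sqrt{KT})$. With both obstacles, however, the minimax regret is $\tilde\Theta(K^{1/3}d^{1/6}\sqrt T+d)$. If the learner must also adapt to the delays, the rate rises to $\tilde\Theta((Kd)^{1/4}\sqrt T+d)$, even when each delay is announced before the corresponding decision. We determine both rates, and the trade-off between them, for every number $k<K$ of leader changes. The lower bounds hide a cut point of a random walk behind bandit feedback. The upper bounds hold with high probability and come from one algorithm that handles arbitrary unknown delays.

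## 1 Introduction

In the adversarial bandit problem, a learner picks one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. If the observation arrives $d$ rounds late, the learner faces two obstacles. Bandit feedback alone costs regret of order $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009). Delay alone costs $\sqrt{dT\log K}$ (Weinberger and Ordentlich, 2002). Cesa-Bianchi et al. (2019) found that the two costs add rather than multiply. Thune et al. (2019) and Zimmert and Seldin (2020) extended this to arbitrary delays with sum $D$, the latter obtaining $O(\sqrt{KT}+\sqrt{D\log K})$ without prior knowledge of the delays.

György and Joulani (2020) studied how much of this cost can be avoided on easy data. For their algorithm DeDa-Exp3 they give a bound of order
$$
d^2+d\log K+\sqrt{d\,\min_iL_{T,i}\,\log K}+\sqrt{\textstyle\sum_iL_{T,i}\,\log K},
\tag{1}
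$$
where $d$ is the largest delay and $L_{T,i}$ is the cumulative loss of arm $i$. Two features of this result matter here.

- Delay and the number of arms stay in separate terms, as their Remark 6.3 points out.
- Learning each delay at decision time serves the algorithm as well as knowing $d$ from the start.

Later results keep the separation. Van der Hoeven and Cesa-Bianchi (2022) prove first-order bounds in terms of the best arm only. Masoudian et al. (2022) and Schlisselberg et al. (2025) show that a worst-case safe algorithm can pay only an additive delay penalty on stochastic losses.

We ask how far such adaptivity can go. A classical measure of easiness is the number of times the leader changes. It bounds the regret of Follow-the-Leader, and with full information and no delay, adaptive tuning of exponential weights competes with that regret (de Rooij et al., 2014). With delay $d$, each change costs Follow-the-Leader at most $d+1$. The separation therefore suggests a bandit bound of order $\sqrt{KT}+\mathrm{poly}(d)$ when the leader changes once. Bounds such as (1) do not give this, since all cumulative losses may be of order $T$. To our knowledge, the best upper bound previously available for these sequences was the worst-case one, and no lower bound beyond $\sqrt{KT}+d$ was known.

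### 1.1 Contributions

We show that neither feature of (1) extends to stable leaders, and we find the correct rates up to logarithmic factors. For one leader change and $K\le d\lesssim T/\log T$ they are as follows.

| Setting | Regret | $K=2$, $d=\sqrt T$ |
|---|---|---|
| Full information, delay $d$, no ties | $O(d)$ | $T^{1/2}$ |
| Bandit, no delay | $O(\sqrt{KT})$ | $T^{1/2}$ |
| Bandit, $d$ known (Corollary 5.1) | $\tilde\Theta(K^{1/3}d^{1/6}\sqrt T+d)$ | $T^{7/12}$ |
| Bandit, adapting to $d$ (Corollary 5.2) | $\tilde\Theta((Kd)^{1/4}\sqrt T+d)$ | $T^{5/8}$ |
| Bandit, earlier upper bound | $\tilde O(\sqrt{dT})$ | $T^{3/4}$ |

- We prove a lower bound that trades the regret on sequences with no leader change against the regret on sequences with $k$ changes (Section 3). It applies to every learner, including those with no worst-case guarantee.
- We give an algorithm that matches this trade-off and keeps the worst-case rate (Section 4). It needs no knowledge of the delays or of $k$.
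- We deduce the rates for all $k<K$ (Section 5). In particular, the delay term in (1) cannot be replaced by the regret of delayed Follow-the-Leader, whatever polynomial in $d$ and $K$ is added.

The proofs draw on the following earlier ideas.

- The lower bound uses losses that are constant on blocks, as is standard for delays, and noise common to all arms (Dekel et al., 2014; Gerchinovitz and Lattimore, 2016). The conflict between low regret and accurate knowledge of bad arms appears in Lattimore (2015) and Auer and Chiang (2016). The new step is to use the learner's ignorance to place the overtaking level at a *cut point* of a future random walk. Such points exist with inverse-logarithmic probability, as in the theorem of Peres (1996) on points of increase. We prove the version we need.
- The algorithm combines randomized marking (Fiat et al., 1991), decaying exploration of bad arms (Bubeck and Slivkins, 2012), and exponential weights with a tiny prior, renewed in every round (Herbster and Warmuth, 1998; Even-Dar et al., 2008; Sani et al., 2014). Hu et al. (2026) study safety against a fixed baseline in delayed bandits. We handle the delay by comparison with undelayed weights, following György and Joulani (2020), with a correction term in the manner of van der Hoeven and Cesa-Bianchi (2022).

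### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. Logarithms are natural unless a base is shown. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$. Auxiliary notation is local to its section.

## 2 Problem formulation

Let $2\le K\le T$. Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ and integer delays $d_1,\dots,d_T\ge0$ are fixed in advance. In round $t$ the learner, who knows $K$ and $T$, plays an arm $A_t$. It receives $(t,\ell_{t,A_t})$ at the end of round $t+d_t$. With $L_{t,i}=\sum_{s\le t}\ell_{s,i}$, the regret after $t$ rounds is
$$
R_t=\mathbb E\sum_{s\le t}\ell_{s,A_s}-\min_iL_{t,i}.
$$

**Delays.** Let $O_t=\{s<t:s+d_s\ge t\}$ be the set of rounds pending in round $t$. Put $\tau_t=|O_t|$, $\tau^\star=\max_t\tau_t$ and $D=\sum_td_t$. Then $\sum_t\tau_t\le D$. Since $\tau_1=0$ and $\tau_{s+1}\le\tau_s+1$, we also have $\tau_t^2\le2\sum_{s\le t}\tau_s$. If all delays are at most $d$, then $\tau^\star\le d$ and $D\le dT$.

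**Stable leaders.** A loss sequence is *$k$-stable* if there are arms $i_t\in\arg\min_iL_{t,i}$, $t\in[T]$, with $i_{t+1}\ne i_t$ for at most $k$ values of $t$. It is *without ties* if each of these minimizers is unique. Our upper bounds allow ties, and our lower bounds do not use them.

*Delayed Follow-the-Leader* is the full-information rule that plays the leader of the longest fully observed prefix. Consider a $k$-stable sequence without ties, with delays at most $d$. The rule plays $i_t$ in all but $(k+1)(d+1)$ rounds, and $\sum_t\ell_{t,i_t}\le\min_iL_{T,i}$ by induction on $T$. Hence its regret satisfies
$$
R_T^{\rm FTL}\le(k+1)(d+1).
\tag{2}
$$

## 3 A lower bound for stable leaders

The idea is the following. An arm that falls behind by $H$ is costly to sample, so a learner with regret $b$ knows its cumulative loss only to within about $\sqrt{KTH/b}$. Under delay, the arm can close a gap of $H\approx\sqrt{dT}$ by a random walk from which no learner can profit. It then overtakes the leader at a level that the learner cannot locate.

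**Theorem 3.1.** *There is a universal constant $c>0$ with the following property. Let $1\le k<K$, $1\le d\le cT/\log T$, $b>0$ and $n=\lfloor T/3\rfloor$. Fix a delay sequence with $d_t=d$ for all $t>n$, and fix a learner, which may know this sequence. Suppose that $R_n\le b$ whenever arm 1 has the strictly smallest loss in each of the first $n$ rounds. Then, on some $k$-stable sequence without ties,*
$$
R_T\ge\frac{c}{\log^2T}\min\Big\{\sqrt{dT},\ k(d+w)\Big\},
\qquad\text{where } w=\sqrt{\frac{KT\sqrt{dT}}{b}} .
$$

We need two lemmas, proved in Appendix A. The first finds a level that a random walk crosses only once.

**Lemma 3.2 (Cut point).** *Let $T\ge250$ and $M\in[T]$. Run a simple random walk $S$ from $0$ until it hits $\pm M$ or has made $2M^2\lceil\log_2T\rceil$ steps, and let $\theta$ be this stopping time. Let $\xi$ be the smallest $x\ge1$ such that the edge $\{x-1,x\}$ is traversed at most once up to time $\theta$. Put $Y=(2S_\theta-2\xi+1)_+$. Then*
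$$
\xi\le M,\qquad Y\le2M,\qquad \mathbb E\theta\le M^2,\qquad \mathbb EY\ge\frac{M}{40\log T}.
$$

The second gives bounded noise that conceals small shifts.

**Lemma 3.3 (Noise).** *There is a density $f$ on $[0,1/2]$ with the following property. For all $\Delta,\epsilon\in[0,1/2]$ there is a density $\bar f$ on $[0,1]$ such that $\mathrm{KL}(f(\cdot-\Delta')\,\|\,\bar f)\le(130\epsilon)^2$ whenever $\Delta'\in[0,1/2]$ and $|\Delta'-\Delta|\le\epsilon$.*

**Proof of Theorem 3.1.** Let $m$ be the odd number in $\{d,d+1\}$, and put
$$
u=\frac m4,\qquad N=\Big\lfloor\frac nm\Big\rfloor,\qquad h=\Big\lfloor\frac{\sqrt N}4\Big\rfloor,\qquad \bar M=\Bigg\lfloor\sqrt{\frac{N}{64\lceil\log_2T\rceil}}\Bigg\rfloor .
$$
For small $c$ we have $T\ge250$ and $\bar M\ge1$. Up to universal constants, $hu\asymp\sqrt{dT}$ and $\bar Mu\asymp\sqrt{dT/\log T}$.

If $k>\bar M$, replace $k$ by $\bar M$. Let $M\ge1$ be an integer with $kM\le\bar M$, to be chosen at the end. Then
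$$
2kM\le h,\qquad k\cdot2M^2\lceil\log_2T\rceil\le N.
\tag{3}
$$

*Step 1: the losses.* Draw the following objects independently of each other and of the learner's random seed:

- for each arm $j\ge2$, a walk $S^j$ as in Lemma 3.2, with associated variables $\theta_j,\xi_j,Y_j$;
- a further simple random walk $W$;
- a uniformly random list $J_1,\dots,J_k$ of distinct arms from $\{2,\dots,K\}$;
- variables $U_1,\dots,U_n$ with density $f$.

In the first $n$ rounds, set
$$
\ell_{t,1}=U_t,\qquad \ell_{t,j}=U_t+\Delta_j,\qquad \Delta_j=\frac{(h+2\xi_j-1)u}{n}\quad(j\ge2).
$$
These losses lie in $[0,1]$, because $\Delta_j\le2hu/n\le1/8$.

After round $n$, losses are constant on blocks of $m$ rounds, and every loss not specified below equals $1/2$. An arm $j\ge2$ is *waiting* until it is launched. Keep a counter $\gamma$, initially $h$, and repeat the following.

- If $\gamma>0$, play an *approach block*. Take the next increment $\sigma$ of $W$, give all waiting arms loss $1/2-\sigma/4$, and replace $\gamma$ by $\gamma-\sigma$.
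- If $\gamma=0$, *launch* the next arm $j$ of the list. For $\theta_j$ blocks give it loss $1/2-\sigma/2$, where $\sigma$ runs through the increments of $S^j$. Then set $\gamma=Y_j$.

Stop when $k$ launches are complete, or when an $(N+1)$-st approach block would be needed. By (3), at most $2N$ blocks are used, so the construction fits in $T$ rounds.

*Step 2: the leaders.* We claim that, at block boundaries outside launches, each waiting arm $j$ trails the leader by exactly
$$
(\gamma+2\xi_j-1)u>0.
$$
This holds after round $n$, up to which arm 1 is the unique leader. Approach blocks preserve it, and gaps change linearly within a block, so these blocks create no tie or leader change.

Now consider the launch of $j$, and call the leader at its start the incumbent. After $s$ blocks, $j$ trails the incumbent by $(2\xi_j-1-2S^j_s)u$. In every round this gap is an odd multiple of $1/4$, so it is never zero. It changes sign only when $S^j$ traverses $\{\xi_j-1,\xi_j\}$, which happens at most once. All other arms keep their distance to the incumbent. At the end, the leader is ahead of the incumbent by $Y_ju$, which restores the claim with $\gamma=Y_j$.

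Every realization is therefore $k$-stable and without ties, and
$$
L_{T,1}-\min_iL_{T,i}=u\sum_{j\text{ launched}}Y_j.
$$

If $W$ reaches $2h$ within $N$ steps, all $k$ launches take place, since $h+\sum_{i\le k}Y_{J_i}\le2h$ by (3). The exit time of $W$ from $(-2h,2h)$ has mean $4h^2\le N/4$. By Markov's inequality and symmetry, $W$ reaches $2h$ within $N$ steps with probability at least $3/8$. This event is independent of the other walks and of the list. Lemma 3.2 thus gives
$$
\mathbb E\Big[L_{T,1}-\min_iL_{T,i}\Big]\ge\frac{kuM}{110\log T}.
\tag{4}
$$

*Step 3: the learner gains little over arm 1.* Let $N_j$ be the number of plays of arm $j$ in the first $n$ rounds. In these rounds the learner never does better than arm 1. Moreover, the hypothesis and $\Delta_j\ge hu/n$ give
$$
\sum_{j\ge2}\mathbb EN_j\le\frac{nb}{hu}.
\tag{5}
$$

Since $m\le d+1$, no feedback from a block arrives before its last action is chosen. So the increment of $W$ used in an approach block is independent of the actions in that block. In expectation, approach blocks give the learner no gain over arm 1.

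During the launch of $j$, the gain over arm 1 is $2uZ_j$, where
$$
Z_j=\sum_{s\le\theta_j}\alpha_s\sigma_s .
$$
Here $\sigma_s$ is the $s$-th increment of $S^j$, and $\alpha_s\in[0,1]$ is the fraction of the $s$-th block in which $j$ is played. If $j$ is never launched, put $\alpha_s=0$.

Fix $j$ and condition on the list. Let $\omega$ consist of the learner's seed, $W$, and the walks $S^i$ with $i\ne j$. Let $\mathcal O$ be the sequence of losses suffered in the first $n$ rounds. The losses between round $n$ and the launch of $j$ are determined by $\omega$. Hence $\alpha_s$ is a function of $(\omega,\mathcal O,\sigma_1,\dots,\sigma_{s-1})$.

Let $P$ be the law of $(\omega,S^j,\mathcal O)$. Take $\bar f$ from Lemma 3.3 with
$$
\Delta=\frac{(h+1)u}{n},\qquad \epsilon=\frac{2(M-1)u}{n},
$$
so that $|\Delta_j-\Delta|\le\epsilon$ always. Define $Q$ like $P$, except that each play of $j$ in the first $n$ rounds returns a fresh draw from $\bar f$. The chain rule for relative entropy gives
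$$
\mathrm{KL}(P\|Q)\le(130\epsilon)^2\,\mathbb EN_j .
$$
The right-hand side does not depend on the list.

Under $Q$, the walk $S^j$ is independent of $(\omega,\mathcal O)$. Since $\cosh(\lambda\alpha_s)\le e^{\lambda^2/2}$, we have $\mathbb E_Q\exp(\lambda Z_j-\lambda^2\theta_j/2)\le1$ for every $\lambda>0$. The inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$ and the bound $\mathbb E_P\theta_j\le M^2$ now yield
$$
\mathbb E_PZ_j\le\inf_{\lambda>0}\Big\{\frac{\mathrm{KL}(P\|Q)}\lambda+\frac{\lambda M^2}2\Big\}\le200M\epsilon\sqrt{\mathbb EN_j}.
$$

Arm $j$ is on the list with probability $k/(K-1)$, and $Z_j=0$ otherwise. By Cauchy–Schwarz and (5), the total expected gain over arm 1 is at most
$$
400\,uM\epsilon\,\frac{k}{K-1}\sum_{j\ge2}\sqrt{\mathbb EN_j}
\le800\,kuM\,\frac{(M-1)u}{\sqrt{(K-1)\,n\,hu/b}}
\le C_1\,kuM\,\frac{(M-1)u}{w},
\tag{6}
$$
where $C_1$ is universal.

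*Step 4: the choice of $M$.* Take the largest $M$ such that
$$
kM\le\bar M\qquad\text{and}\qquad(M-1)u\le\frac{w}{220C_1\log T}.
$$
The value $M=1$ satisfies both conditions. By (4) and (6), the regret averaged over the construction is at least $kuM/(220\log T)$.

If $M+1$ violates the first condition, then $kM\ge\bar M/2$, and $kuM$ is of order $\sqrt{dT/\log T}$. Otherwise $k$ was not reduced at the start, and $uM\ge\max\{d/4,\ w/(220C_1\log T)\}$. In either case some realization has the claimed regret. ∎

## 4 The Mark-and-Stake algorithm

The algorithm has three parts. *Exploration* samples each arm at a rate inversely proportional to how far it has fallen behind. *Marking* follows the arms that could be the leader. *Stakes* protect against arms that are too far behind to be estimated well: if such an arm catches up, its stake grows and the learner profits from the recovery.

Each round uses a distribution $q_t$ and samples $A_t$ from a perturbed distribution $p_t$. When the feedback of round $t$ arrives, the learner forms
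$$
\hat\ell_{t,j}=\frac{\ell_{t,j}\,\mathbb I[A_t=j]}{p_{t,j}},\qquad x_{t,j}=\langle q_t,\hat\ell_t\rangle-\hat\ell_{t,j}.
$$
Write $\hat L_t=\sum_{s\le t}\hat\ell_s$ and $X_t=\sum_{s\le t}x_s$. Thus $X_{t,j}$ is the estimated regret against arm $j$. The part of it known in round $t$ is $\tilde X_t=\sum_{s\in[t-1]\setminus O_t}x_s$.

**Algorithm 1 (Mark-and-Stake).** The input is $b\in[\sqrt{KT},T]$. Set $\iota=9\log T$, $\nu=KT/b$ and $B=512\iota b$. In round $t$, do the following.

1. *Scale.* Let $\Gamma_t$ be the least element of $\{b,2b,4b,\dots\}$ with $\Gamma_t^2\ge2\sum_{s\le t}\tau_s$. An *epoch* is a maximal interval on which $\Gamma_t$ is constant. Let $t_0$ be the first round of the current epoch, and put
$$
G_t=512\iota\Gamma_t,\qquad w_t=\sqrt{\nu G_t},\qquad\eta_t=\frac1{64\Gamma_t}.
$$

2. *Exploration.* Let $H_{t,j}$ be the least element of $\{B,2B,4B,\dots\}$ that is at least $\max_{s\le t}(|\tilde X_{s,j}|+4\tau_s)$. Put
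$$
g_{t,j}=\frac{B}{2KH_{t,j}},\qquad y_{t,j}=\frac{\iota}{g_{t,j}}=\frac{\nu H_{t,j}}{256T},\qquad m_{t,j}=4\tau_t+2y_{t,j}.
$$

3. *Marking.* Let
$$
\mathcal P_t=\Big\{j:\max_i\tilde X_{t,i}-\tilde X_{t,j}\le8\tau_t+2w_t\Big\}.
$$
If $t>t_0$ and $\mathcal A_{t-1}\cap\mathcal P_t\neq\emptyset$, set $\mathcal A_t=\mathcal A_{t-1}\cap\mathcal P_t$. Otherwise start a new *phase* with $\mathcal A_t=\mathcal P_t$. Let $a_t$ be the uniform distribution on $\mathcal A_t$.

4. *Stakes.* With $z_{s,j}=\eta_sx_{s,j}-8\eta_s^2m_{s,j}|x_{s,j}|$, put
$$
v_{t,j}=\frac{\eta_t}{KT}\sum_{r=t_0}^t\exp\Big(\sum_{r\le s<t,\ s\notin O_t}z_{s,j}\Big).
$$

5. *Play.* Draw $A_t$ from $p_t$, where
$$
q_t=\frac{a_t+v_t}{1+\|v_t\|_1},\qquad p_t=(1-\|g_t\|_1)\,q_t+g_t .
$$

**Theorem 4.1.** *There is a universal constant $C$ such that, for every delay sequence, every $k\ge0$ and every $k$-stable loss sequence, Algorithm 1 satisfies with probability at least $1-1/T$*
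$$
\sum_{t=1}^T\ell_{t,A_t}-\min_iL_{T,i}\le C\log^2T\left(b+\min\left\{\sqrt D,\ (k+1)\Bigg(\tau^\star+\sqrt{KT}+\sqrt{\frac{KT\sqrt D}{b}}\Bigg)\right\}\right).
$$
*The same bound, plus one, holds for $R_T$.*

Every sequence is $T$-stable. So $b=\sqrt{KT}$ also gives the worst-case rate $\tilde O(\sqrt{KT}+\sqrt D)$.

### 4.1 Analysis

The theorem is trivial if $B>T$, so assume $B\le T$. We will use
$$
\nu\le b\le\Gamma_t\le2T,\qquad\nu\le T,\qquad\tau_t\le\Gamma_t .
$$
Since $\|g_t\|_1\le1/2$, we have $p_t\ge q_t/2$, and hence $0\le\langle q_t,\hat\ell_t\rangle\le2$. The definitions give $\langle q_t,x_t\rangle=0$ and $\ell_{t,A_t}=\langle p_t,\hat\ell_t\rangle$, which imply
$$
\langle v_t,x_t\rangle=-\langle a_t,x_t\rangle,\qquad \ell_{t,A_t}=\langle q_t,\hat\ell_t\rangle-\langle g_t,x_t\rangle .
\tag{7}
$$

The next lemma, proved in Appendix B, is the only probabilistic step.

**Lemma 4.2 (Estimates).** *With probability at least $1-1/T$, for all $t$ and $j$ we have $H_{t,j}\le12T$ and*

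*(a)* $|\hat L_{t,j}-L_{t,j}|\le2\sqrt{Ty_{t,j}}=\sqrt{\nu H_{t,j}}/8$;

*(b)* $\sum_{s\in O_t\cup\{t\}}|x_{s,j}|\le m_{t,j}$;

*(c)* $\sum_{s\le t}m_{s,j}|x_{s,j}|\le8\Gamma_t^2+\nu H_{t,j}/16$.

From now on we work on this event. On it, $y_{t,j}\le\min\{H_{t,j}/256,\ \nu/16\}$, $m_{t,j}\le8\Gamma_t$ and $\hat L_{T,j}\le2T$. By (b), both $X_{t,j}$ and $X_{t-1,j}$ are within $m_{t,j}$ of $\tilde X_{t,j}$.

We first show that the stakes cost almost nothing and limit the regret on every interval.

**Lemma 4.3 (Stakes).** *In every epoch $[t_0,t_1]$ we have $\sum_{t=t_0}^{t_1}\langle a_t,x_t\rangle\le1$. Moreover, for all $j$ and all $0\le r\le t$ with $t\in[T]$,*
$$
X_{t,j}-X_{r,j}\le G_t/3+H_{t,j}/64 .
\tag{8}
$$

**Proof.** Fix an epoch, and write $\Gamma,\eta$ for its parameters. Define $\bar v_{t,j}$ like $v_{t,j}$, but without the restriction $s\notin O_t$. With $\varepsilon=\eta/(KT)$,
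$$
\bar v_{t_0,j}=\varepsilon,\qquad\bar v_{t+1,j}=\bar v_{t,j}e^{z_{t,j}}+\varepsilon .
$$

Fix $t$ and $j$, and let $\kappa=2\eta m_{t,j}\le1/4$. Throughout the epoch $8\eta m_{s,j}\le1$, so $|z_{s,j}|\le2\eta|x_{s,j}|$. Lemma 4.2(b) then gives $|z_{t,j}|\le\kappa$ and
$$
|v_{t,j}-\bar v_{t,j}|\le(e^\kappa-1)\bar v_{t,j}\le2\kappa\bar v_{t,j}.
$$
Note also that $z_{t,j}=\eta x_{t,j}-4\kappa\eta|x_{t,j}|$ and $z_{t,j}^2\le2\kappa\eta|x_{t,j}|$. Using $e^z\le1+z+z^2$ for $z\le1$,
$$
\bar v_{t,j}(e^{z_{t,j}}-1)\le\bar v_{t,j}\big(\eta x_{t,j}-2\kappa\eta|x_{t,j}|\big)\le\eta v_{t,j}x_{t,j}.
$$
Summing over rounds and arms and applying (7), we get for every $t$ in the epoch
$$
0\le\sum_j\bar v_{t,j}e^{z_{t,j}}\le\eta\Big(1-\sum_{s=t_0}^t\langle a_s,x_s\rangle\Big).
$$
This proves the first claim.

Since $-\langle a_s,x_s\rangle\le\sum_j\hat\ell_{s,j}$, the right-hand side is at most $3\eta KT$. For any $r\in[t_0,t]$, the middle sum is at least $\varepsilon\exp(\sum_{s=r}^tz_{s,j})$. Hence $\sum_{s=r}^tz_{s,j}\le\log(3K^2T^2)\le\iota$. By Lemma 4.2(c),
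$$
\sum_{s=r}^tx_{s,j}\le\frac\iota\eta+8\eta\Big(8\Gamma^2+\frac{\nu H_{t,j}}{16}\Big)\le65\iota\Gamma+\frac{\nu H_{t,j}}{128\Gamma}.
$$

Split a general interval ending at $t$ into its parts in different epochs. Over these epochs, $\sum\Gamma\le2\Gamma_t$ and $\sum\nu/\Gamma\le2$. As $H_{t,j}$ is nondecreasing in $t$, the total is at most $130\iota\Gamma_t+H_{t,j}/64$. This gives (8). ∎

It follows that an arm is poorly explored only if the learner is *currently* far ahead of it.

**Lemma 4.4.** *For all $j$ and all $0\le r\le t$ with $t\in[T]$,*
$$
H_{t,j}\le G_t+3(X_{t,j})_-,\qquad X_{t,j}\le(X_{r,j}+G_t/2)_+ .
$$

**Proof.** Write $H=H_{t,j}$ and $G=G_t$. If $H=B$, then $H\le G$. Otherwise there is an $s\le t$ with
$$
H/2<|\tilde X_{s,j}|+4\tau_s\le|X_{s,j}|+8\tau_s+2y_{s,j}\le|X_{s,j}|+G/64+H/128 .
$$
Applying (8) to the pairs $(0,s)$ and $(s,t)$ gives $|X_{s,j}|\le(X_{t,j})_-+G/3+H/64$. Rearranging proves the first inequality.

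If $X_{t,j}>0$, the first inequality gives $H\le G$. Then (8) gives $X_{t,j}\le X_{r,j}+G/2$, which proves the second. ∎

Let $X_t^*=\max_jX_{t,j}$, and fix leaders $(i_t)$ that witness $k$-stability.

**Lemma 4.5 (Marking).** *If $(i_t)$ changes $k'$ times within an epoch $[t_0,t_1]$, then*
$$
(X^*_{t_1})_+\le(X^*_{t_0-1})_++1+(k'+1)(19\tau^\star+3w_{t_1})(1+\log K).
$$

**Proof.** Write $G,w$ for the parameters of the epoch. If $X_t^*\le-G/2$ at some time in the epoch, then $X^*_{t_1}\le0$ by Lemma 4.4, and we are done. So assume $X_t^*>-G/2$ throughout the epoch.

Define the estimated gaps
$$
\delta_{t,j}=X_t^*-X_{t,j}=\hat L_{t,j}-\min_i\hat L_{t,i}\ge0 .
$$
Lemma 4.4 gives $H_{t,j}\le3(G+\delta_{t,j})$. Since $\nu\le G$, we have $\sqrt{\nu(G+\delta)}\le w+\delta/2$ for all $\delta\ge0$. Together with $y_{t,j}\le T$, this yields
$$
\max\big\{|\hat L_{t,j}-L_{t,j}|,\ 2y_{t,j}\big\}\le\frac{\sqrt{\nu H_{t,j}}}8\le\frac w4+\frac{\delta_{t,j}}8 .
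\tag{9}
$$
Apply (9) to $i_t$ and to a minimizer of $\hat L_t$. We get $\delta_{t,i_t}\le w/2+\delta_{t,i_t}/8$, so $\delta_{t,i_t}\le w$.

By (9) and Lemma 4.2(b), $|\tilde X_{t,j}-X_{t,j}|\le4\tau_t+w/4+\delta_{t,j}/8$ for every $j$. Hence $|\max_i\tilde X_{t,i}-X_t^*|\le4\tau_t+w/4$, and
$$
\Big|\max_i\tilde X_{t,i}-\tilde X_{t,j}-\delta_{t,j}\Big|\le8\tau_t+\frac w2+\frac{\delta_{t,j}}8 .
$$
Consequently,
$$
i_t\in\mathcal P_t,\qquad\text{and}\qquad\delta_{t,j}\le19\tau^\star+3w\quad\text{for all }j\in\mathcal P_t .
\tag{10}
$$

Suppose two consecutive phases of the epoch start in rounds $r<t$. Then $\bigcap_{s=r}^t\mathcal P_s=\emptyset$, so by (10) the arms $i_r,\dots,i_t$ are not all equal. The epoch therefore has at most $k'+1$ phases.

Since $x_{t,j}=X_t^*-X^*_{t-1}-(\delta_{t,j}-\delta_{t-1,j})$, we have
$$
X^*_{t_1}-X^*_{t_0-1}=\sum_{t=t_0}^{t_1}\langle a_t,x_t\rangle+\sum_{t=t_0}^{t_1}\sum_ja_{t,j}(\delta_{t,j}-\delta_{t-1,j}).
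$$
The first sum is at most 1 by Lemma 4.3.

For the second sum, fix a phase starting in round $r$. An arm $j\in\mathcal A_r$ stays in the active set until some round $s_j$ of the phase, and $a_{t,j}$ is nondecreasing on $[r,s_j]$. Summation by parts and $\delta\ge0$ give
$$
\sum_{t=r}^{s_j}a_{t,j}(\delta_{t,j}-\delta_{t-1,j})\le a_{s_j,j}\,\delta_{s_j,j}\le\frac{19\tau^\star+3w}{|\mathcal A_{s_j}|}.
\tag{11}
$$
Order the arms by decreasing $s_j$. The $i$-th of them has $|\mathcal A_{s_j}|\ge i$. So the phase contributes at most $(19\tau^\star+3w)(1+\log K)$. ∎

**Proof of Theorem 4.1.** By (7), for every arm $j$,
$$
\sum_t\ell_{t,A_t}-L_{T,j}=X_{T,j}+(\hat L_{T,j}-L_{T,j})-\sum_i\sum_tg_{t,i}x_{t,i}.
$$
By Lemmas 4.2(a) and 4.4,
$$
|\hat L_{T,j}-L_{T,j}|\le\frac{w_T}8+\frac{3(X_{T,j})_-}{16}.
$$
So the first two terms add up to at most $(X_T^*)_++w_T$.

For the last term, note that $|X_{t,i}|$ and $|X_{t-1,i}|$ are at most $H_{t,i}+2y_{t,i}\le2H_{t,i}$. An interval on which $H_{t,i}$ has the constant value $H$ therefore contributes at most $\frac B{2KH}\cdot4H=2B/K$. For each arm, the rounds split into at most $\log_2(12T)$ such intervals. Hence
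$$
\sum_t\ell_{t,A_t}-\min_jL_{T,j}\le(X_T^*)_++w_T+2B\log_2(12T).
\tag{12}
$$

We bound the first two terms of (12) in two ways, using $\Gamma_T\le b+3\sqrt D$.

First, Lemma 4.4 with $r=0$ gives $(X_T^*)_+\le G_T/2$, and $w_T\le G_T$. The two terms are thus $O((b+\sqrt D)\log T)$.

Second, there are $E\le1+\log_2T$ epochs, and their values of $w$ sum to at most $4w_T$. Summing Lemma 4.5 over the epochs gives
$$
(X_T^*)_+\le E+\big(19(k+E)\tau^\star+3(k+4)w_T\big)(1+\log K).
$$
Here $w_T^2\le512\iota\,(KT+3KT\sqrt D/b)$. Substituting either bound into (12) completes the proof. ∎

## 5 Adapting to delays and to stable leaders

Throughout this section, $1\le k<K\le d\le cT/\log T$, with $c$ from Theorem 3.1. For $d\le K$, the worst-case regret is already $\tilde O(\sqrt{KT})$. Put
$$
w(b)=\sqrt{KT\sqrt{dT}/b},\qquad b_k=k^{2/3}K^{1/3}d^{1/6}\sqrt T .
$$
Then $k\,w(b_k)=b_k$ and $b_k\ge\sqrt{KT}$.

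**Corollary 5.1 (Known delay).** *With a known constant delay $d$, the minimax regret over $k$-stable sequences is $\tilde\Theta(\rho)$, where*
$$
\rho=\min\Big\{\sqrt{dT},\ kd+k^{2/3}K^{1/3}d^{1/6}\sqrt T\Big\}.
$$
*The lower bound holds already for sequences without ties.*

**Proof.** If $b_k\le\sqrt{dT}$, apply Theorem 4.1 with $b=b_k$, noting that $w(b_k)\ge\sqrt{KT}$. Otherwise apply it with $b=\sqrt{KT}$. In both cases the regret is $\tilde O(\rho)$.

For the lower bound, consider Theorem 3.1 with $b=\rho$. Suppose its hypothesis fails. Continuing the offending $n$ rounds with zero losses gives a $0$-stable sequence without ties on which $R_T>\rho$.

Suppose instead that the hypothesis holds. If $\rho\le2b_k$, then $k(d+w(\rho))\ge kd+b_k/\sqrt2$. If $\rho>2b_k$, then $kd\ge\rho/2$. In both cases the theorem gives $R_T\ge c\rho/(2\log^2T)$. ∎

Call a learner *delay-adaptive* if it has no information about the delays of future rounds. It may be told $d_t$ before it chooses $A_t$, as DeDa-Exp3 is.

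**Corollary 5.2 (The price of adapting to delays).** *Suppose a delay-adaptive learner has regret at most $b$ on all $0$-stable sequences when there are no delays. Then on some $k$-stable sequence without ties, with delays at most $d$, its regret is*
$$
\tilde\Omega\Big(\min\big\{\sqrt{dT},\ k(d+w(b))\big\}\Big).
$$
*For $\sqrt{KT}\le b\le\min\{b_k,\sqrt{dT}\}$, Algorithm 1 matches this bound and has regret $\tilde O(b)$ without delays. In particular, among delay-adaptive learners with regret $\tilde O(\sqrt{KT})$ in the undelayed problem, the optimal rate is*
$$
\tilde\Theta\Big(\min\big\{\sqrt{dT},\ kd+k(Kd)^{1/4}\sqrt T\big\}\Big).
$$
*The single choice $b=\sqrt{KT}$ attains this rate for all such $k$ and $d$.*

**Proof.** Let $d_t=0$ for $t\le n$ and $d_t=d$ afterwards. In the first $n$ rounds the learner behaves exactly as in the undelayed problem. Continuing those rounds with zero losses and no delays shows that the hypothesis of Theorem 3.1 holds. This gives the lower bound.

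In the stated range of $b$, we have $b\le\min\{\sqrt{dT},k\,w(b)\}$ and $\sqrt{KT}\le w(b)$. The upper bound then follows from Theorem 4.1. Finally, $w(\sqrt{KT})=(Kd)^{1/4}\sqrt T$. ∎

Thus no delay-adaptive learner attains the rate of Corollary 5.1 for all $d$ while remaining near-optimal without delays. Observing each delay at decision time does not substitute for knowing $d$ in advance. The next statement rules out the natural strengthening of (1), even for known $d$.

**Corollary 5.3 (No separated bound).** *For no constants $C,a\ge1$ can a bandit learner guarantee, for all $K$, $T$, constant delays $d\ge1$ and loss sequences,*
$$
R_T\le C\log^aT\,\Big(\sqrt{KT}+(R_T^{\rm FTL})_++(Kd)^a\Big).
$$

**Proof.** Take $K=2$ and $d=\lfloor T^{1/(4a)}\rfloor$. On $1$-stable sequences without ties, the right-hand side is $\tilde O(\sqrt T)$ by (2). Corollary 5.1 forces regret $\tilde\Omega(d^{1/6}\sqrt T)$ on one of them. This is a contradiction for large $T$. ∎

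**Remark 5.4.** One leader change is necessary for these phenomena. On $0$-stable sequences, successive elimination has regret $\tilde O(\sqrt{KT}+d)$, by the following argument.

Play uniformly among the surviving arms. We may assume $\iota K\le T$, and then the martingale bound of Appendix B with $g=1/K$ shows that their estimates have error at most $\beta=2\sqrt{\iota KT}$ with probability at least $1-1/T$. In round $t$, discard any arm whose estimate $\hat L_{t-d-1,j}$ exceeds that of another survivor by more than $2\beta$. The permanent leader survives, and every survivor trails it by at most $4\beta+d+1$. The summation in (11), applied to the true gaps, gives $R_T\le(4\beta+d+1)(1+\log K)+1$.

## 6 Conclusions

In the worst case, for small losses, and for stochastic losses, bandit feedback and delay contribute separate terms to the regret. We have shown that this fails when the leader changes just once. The minimax rate then contains the mixed term $K^{1/3}d^{1/6}\sqrt T$. Adapting to the delays raises it to $(Kd)^{1/4}\sqrt T$, the geometric mean of the two worst-case costs. For $d\gg K$, both terms are polynomially smaller than the worst-case rate, so data-adaptive bounds such as (1) can be improved on these sequences, but only this far.

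Our upper and lower bounds differ by logarithmic factors, which we have not optimized. They match only for $k<K$, because the construction uses a fresh arm for each launch. The rate for $k\ge K$ remains open when $d$ is large compared with $K$, since a learner might then infer hidden levels from earlier crossings. Algorithm 1 also uses the horizon, and we have not developed an anytime version.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.
- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.
- N. Cesa-Bianchi, C. Gentile and Y. Mansour. Delay and cooperation in nonstochastic bandits. *JMLR*, 2019.
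- O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
- S. de Rooij, T. van Erven, P. D. Grünwald and W. M. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator and N. E. Young. Competitive paging algorithms. *Journal of Algorithms*, 1991.
- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. *NeurIPS*, 2016.
- A. György and P. Joulani. Adapting to delays and data in adversarial multi-armed bandits. arXiv:2010.06022, 2020.
- M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- T. Hu, L. Cai and E.-V. Vlatakis-Gkaragkounis. Prudent-Banker: no extra fees for baseline safety in adversarial bandits with and without delays. arXiv:2605.23351, 2026.
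- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- S. Masoudian, J. Zimmert and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. *NeurIPS*, 2022.
- Y. Peres. Points of increase for random walks. *Israel Journal of Mathematics*, 1996.
- A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.
- O. Schlisselberg, T. Lancewicki, P. Auer and Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.
- T. S. Thune, N. Cesa-Bianchi and Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. *NeurIPS*, 2019.
- D. van der Hoeven and N. Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. *AISTATS*, 2022.
- M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.
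- J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

## Appendix A: Proofs of Lemmas 3.2 and 3.3

**Proof of Lemma 3.2.** The edge $\{M-1,M\}$ is traversed at most once, so $\xi\le M$. The bound $Y\le2M$ is immediate.

From any starting point in $(-M,M)$, the expected time to hit $\pm M$ is at most $M^2$. Hence $\mathbb E\theta\le M^2$. By Markov's inequality, each further $2M^2$ steps end the walk with conditional probability at least $1/2$. So the time limit intervenes with probability at most $1/T$.

Consider now the walk without the time limit, stopped at $\pm M$. For $1\le x\le\lceil M/2\rceil$, let $F_x$ be the event that it traverses $\{x-1,x\}$ exactly once. On this event the walk ends at $M$. By gambler's ruin,
$$
\mathbb P(F_x)=\frac M{M+x}\cdot\frac1{M-x+1}\ge\frac1{2M}.
$$
For $x<y\le\lceil M/2\rceil$, similarly,
$$
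\mathbb P(F_x\cap F_y)=\frac M{M+x}\cdot\frac1{y-x+1}\cdot\frac1{M-y+1}\le\frac{2\,\mathbb P(F_x)}{y-x+1}.
$$

Let $V=\sum_x\mathbb I[F_x]$. Then $\mathbb EV\ge1/4$ and $\mathbb EV^2\le(1+4\log M)\,\mathbb EV$. By Cauchy–Schwarz,
$$
\mathbb P(V>0)\ge\frac{(\mathbb EV)^2}{\mathbb EV^2}\ge\frac1{20\log T}.
$$
If $V>0$ and the time limit does not intervene, then $S_\theta=M$ and $\xi\le\lceil M/2\rceil$, so $Y\ge M$. For $T\ge250$, this happens with probability at least
$$
\frac1{20\log T}-\frac1T\ge\frac1{40\log T}. \qquad ∎
$$

**Proof of Lemma 3.3.** Let $f=\phi^2$, where $\phi(x)=\sqrt{96}\,(1/4-|x-1/4|)_+$. Then $f$ is a density on $[0,1/2]$, $f\le6$, and $\phi$ is $10$-Lipschitz.

Write $f_\Delta=f(\cdot-\Delta)$, and let $\bar f=(1-\epsilon^2)f_\Delta+\epsilon^2$ on $[0,1]$. The case $\epsilon=0$ is trivial. Otherwise, using $\epsilon^2\le\bar f$ and $f_\Delta\le\frac43\bar f$,
$$
|f_{\Delta'}-\bar f|\le10\epsilon\big(2\sqrt{f_\Delta}+10\epsilon\big)+6\epsilon^2\le130\epsilon\sqrt{\bar f}.
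$$
Therefore
$$
\mathrm{KL}(f_{\Delta'}\|\bar f)\le\int_0^1\frac{(f_{\Delta'}-\bar f)^2}{\bar f}\le(130\epsilon)^2. \qquad ∎
$$

## Appendix B: Proof of Lemma 4.2

Fix an arm $j$ and a level $H\in\{B,2B,\dots\}$ with $H\le12T$. Put $g=B/(2KH)$ and $y=\iota/g=\nu H/(256T)$, so that $y\le T$. For deterministic weights $c_s\in[0,1]$, let
$$
\zeta_s=c_s\,\mathbb I[g_{s,j}\ge g]\,(\hat\ell_{s,j}-\ell_{s,j}).
$$
These are martingale differences for the filtration generated by the actions. Since $p_{s,j}\ge g_{s,j}$, we have $|\zeta_s|\le1/g$, and the conditional second moment of $\zeta_s$ is at most $c_s/g$.

For $\lambda\in(0,1]$, the inequality $e^z\le1+z+z^2$ for $z\le1$ shows that both processes
$$
\exp\Big(\pm\lambda g\sum_{s\le t}\zeta_s-\lambda^2g\sum_{s\le t}c_s\Big)
$$
are supermartingales. By Ville's inequality, with probability at least $1-2e^{-\iota}$,
$$
\Big|\sum_{s\le t}\zeta_s\Big|\le\lambda\sum_{s\le t}c_s+\frac y\lambda\qquad\text{for all }t.
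\tag{13}
$$

We apply (13) with three kinds of weights, all deterministic because the delays are fixed in advance:

1. $c_s\equiv1$, with $\lambda=\sqrt{y/T}$;
2. for each $t$, $c_s=\mathbb I[s\in O_t\cup\{t\}]$, with $\lambda=1$;
3. for each $t$, $c_s=\mathbb I[s\le t]\,\tau_s/\Gamma_t$, with $\lambda=1$.

There are at most $T$ arms, $3T$ levels and $3T$ weight sequences. So all these bounds hold together with probability at least $1-18T^3e^{-\iota}\ge1-1/T$. Assume that they do.

Whenever $H_{t,j}\le12T$, we may take $H=H_{t,j}$. The indicator in $\zeta_s$ then equals one for all $s\le t$, because $g_{s,j}$ is nonincreasing in $s$. The first kind of weights gives (a), and hence $\hat L_{t,j}\le2T$. Since $\tilde X_{t+1,j}\in[-\hat L_{t,j},2T]$, it follows that $|\tilde X_{t+1,j}|+4\tau_{t+1}\le6T$, so $H_{t+1,j}\le12T$. As $H_{1,j}=B\le T$, induction proves $H_{t,j}\le12T$ and (a) for all $t$.

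For (b), recall that $|x_{s,j}|\le2+\hat\ell_{s,j}$, and note that $y_{t,j}\ge2K\iota\ge4$. The second kind of weights gives
$$
\sum_{s\in O_t\cup\{t\}}|x_{s,j}|\le4(\tau_t+1)+y_{t,j}\le m_{t,j}.
$$

For (c), the third kind of weights gives
$$
\sum_{s\le t}\tau_s|x_{s,j}|\le4\sum_{s\le t}\tau_s+\Gamma_ty_{t,j}\le2\Gamma_t^2+\Gamma_ty_{t,j}.
$$
Also $\sum_{s\le t}|x_{s,j}|\le4T$, the sequence $y_{s,j}$ is nondecreasing in $s$, and $\Gamma_t\le2T$. Therefore
$$
\sum_{s\le t}m_{s,j}|x_{s,j}|\le8\Gamma_t^2+(4\Gamma_t+8T)\,y_{t,j}\le8\Gamma_t^2+\frac{\nu H_{t,j}}{16}. \qquad ∎
$$
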